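# On the Number of Sign Constraints in an Analytic Merit Function for Inequality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merit function of Boggs, Tolle and Kearsley is real analytic when the problem is, but its slack variables must be kept nonnegative. We ask how many of these sign constraints a different design could save. Consider a solution of an analytic problem at which the active gradients are independent, the strong second order conditions hold, and $r$ constraints violate strict complementarity. Suppose a merit function is analytic in its variables and in a linear perturbation of the objective, has a strict local minimizer at this solution, and has no nearby spurious stationary points for small perturbations. We prove that it needs at least $r$ sign constraints, however many auxiliary variables it uses. This bound is sharp. We also show that a coercive rational merit function without spurious stationary points needs one sign constraint for every inequality, even on a family of quadratic programs in one variable.

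Keywords: Merit Functions, Slack Variables, Exact Penalty Functions, Topological Degree

## 1. Introduction

Our subject is the design of merit functions for the nonlinear program

$$\begin{array}{ll}\min\limits_x & f(x)\\ \text{subject to:} & g(x)\le 0,\end{array}\tag{1}$$

in which $f:\mathcal R^n\to\mathcal R$ and $g:\mathcal R^n\to\mathcal R^m$ are real analytic. The sequential quadratic programming (SQP) algorithm of (Boggs, Tolle and Kearsley 1995) measures progress by

$$\psi_d(x,z)=f(x)+\bar\lambda^{\mathrm t}\bar c+\frac1d\,\bar c^{\,\mathrm t}\bar A^{-1}\bar c,\qquad z\ge0,\tag{2}$$

where $d>0$ is small, $Z=\operatorname{diag}(z)$, and

$$\bar c=g(x)+z,\qquad \bar A=\nabla g(x)^{\mathrm t}\nabla g(x)+Z,\qquad \bar\lambda=-\bar A^{-1}\nabla g(x)^{\mathrm t}\nabla f(x).$$

Those authors point out an unusual feature of (2): solutions of (1) correspond to *constrained* minimizers. The $m$ inequalities of the problem survive as $m$ sign constraints, which we also call *bounds*.

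Other designs remove the bounds at a price. The differentiable penalty function of (Glad and Polak 1979) contains one operation $\max\{0,\cdot\}$ for each inequality, and the equations of (Fischer 1992) contain one square root for each. Squared slack variables give analytic formulas but create stationary points that are not Karush–Kuhn–Tucker (KKT) points of (1); see (Ding and Wright 2023). At such a *spurious* point, no step is a first order descent direction.

It is natural to ask whether this price must be paid. A merit function may use derivatives of any order, multiplier variables and other auxiliary variables, and its Hessian may be singular. With so much freedom, one might hope to remove the bounds or to let a single bound do the work of many.

We show that this is impossible for analytic merit functions with a strict local minimizer. Suppose a solution satisfies the linear independence and strong second order conditions and has $r$ active constraints with zero multipliers. If spurious stationary points are to be avoided for nearby problems, then at least $r$ bounds of the merit problem must be active with zero multipliers. The function (2) attains this number at every such solution. In particular, when $m\le n$, no formula of this kind that serves all problems has fewer bounds than (2).

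The closest result that we know is (Levin, Kileel and Boumal 2024, Theorem 2.4). It implies that a smooth parametrization $\varphi$ of the feasible set gives $f\circ\varphi$ a spurious stationary point, for some linear $f$, unless every tangent cone is a subspace. That theorem is restricted to compositions $f\circ\varphi$ without bounds. It does not cover functions like (2), and it gives no count. It is also well known that differentiable complementarity functions lead to singular Jacobians when strict complementarity fails (Facchinei and Pang 2003, Section 9.1). Singularity alone does not force spurious points, and we allow it.

Our method comes from real algebraic geometry. Its antecedents are the generic constancy modulo 2 of the Euler characteristic in algebraic families, and Bröcker's fans, which are used to count the inequalities needed to describe a set. Both are surveyed in (McCrory and Parusiński 2002). A count for sets does not by itself answer our question, because auxiliary variables can replace inequalities by equations. We restore the count by combining a fan with the fact that a strict minimizer has odd degree.

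Section 2 defines exactness and establishes it for (2). Section 3 proves the lower bound, first for sufficiently smooth functions with Hölder error bounds and then for analytic ones. Section 4 treats formulas containing maxima and roots, merit functions with too few bounds, and problems with more constraints than variables.

## 2. Exact merit functions and their properties

Let $x^*$ be a KKT point of (1) with multiplier $\lambda^*$, and put $L(x)=f(x)+\lambda^{*\mathrm t}g(x)$. We make two assumptions.

**A1:** The gradients of the constraints active at $x^*$ are linearly independent.

**A2:** $\nabla^2L(x^*)$ is positive definite on the subspace orthogonal to the vectors $\nabla g_i(x^*)$ with $\lambda_i^*>0$.

An index $i$ is *degenerate* if $g_i(x^*)=\lambda^*_i=0$. We number the degenerate indices $1,\dots,r$. Throughout, $C$ denotes a positive real constant whose value may change from line to line.

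A merit function should work for neighboring problems as well as for the given one. We require this only for the objectives

$$f_p(x)=f(x)-\sum_{i=1}^r p_i\nabla g_i(x^*)^{\mathrm t}x,$$

with $p\in\mathcal R^r$ small. Under A1 and A2, the perturbed problem has exactly one KKT point $x(p)$ near $x^*$, and this point and its multiplier $\lambda(p)$ are Lipschitz in $p$ (Robinson 1980). Moreover,

$$x(p)=x^*\ \text{ if }p\ge0,\qquad -p_i\le C\|x(p)-x^*\|\ \text{ for all small }p\text{ and all }i\le r.\tag{3}$$

To see this, extend $p$ by zeros to a vector in $\mathcal R^m$. If $p\ge0$, then $\lambda^*+p$ is a multiplier at $x^*$. In general, subtracting the two KKT equations gives

$$\nabla g(x^*)(\lambda(p)-\lambda^*-p)=O(\|x(p)-x^*\|).$$

The inequality in (3) now follows from A1 and $\lambda(p)\ge0$.

By a *merit problem* with $k$ bounds we mean a problem

$$\begin{array}{ll}\min\limits_y & \Phi(y,p)\\ \text{subject to:} & y\in\Omega=\mathcal R^k_+\times\mathcal R^{N-k},\end{array}\tag{4}$$

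together with a map $X(y,p)$ that recovers the original variables. Usually $X$ just selects some components of $y$. The dimension $N$ is arbitrary. The merit problem is *analytic* if $\Phi$ and $X$ are jointly analytic near the point $(y^*,0)$ under study. Analytic equality and inequality constraints with independent active gradients can be put in the form (4) by a local change of variables.

A KKT point of (4) will be called *stationary*. We say that (4) is *exact* at $y^*$ if the following conditions hold.

**E1:** $y^*$ is a strict local minimizer of $\Phi(\cdot,0)$ on $\Omega$.

**E2:** If $(y,p)$ is sufficiently near $(y^*,0)$ and $y$ is stationary for $\Phi(\cdot,p)$, then $X(y,p)=x(p)$.

The $j$th bound is *degenerate* if $y_j^*=0$ and $\partial\Phi/\partial y_j=0$ at $(y^*,0)$.

Our first proposition is essentially due to Boggs, Tolle and Kearsley (1991, 1995). We include a proof because we need it uniformly in $p$ and without strict complementarity.

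**Proposition 1:** Assume A1 and A2, and let $d>0$ be sufficiently small. The function (2), formed with $f_p$ and with $X=x$, gives an analytic merit problem that is exact at $(x^*,z^*)$, where $z^*=-g(x^*)$. Exactly $r$ of its bounds are degenerate.

**Proof:** At the base point, $\bar A$ is positive definite by A1, $\bar c=0$, and $\bar\lambda=\lambda^*$. Thus $\psi_d$ is analytic there and $\nabla_z\psi_d=\lambda^*$, which gives the last assertion. The constants below do not depend on $d$.

By A2 there are $M,\gamma>0$ such that, near $x^*$,

$$L(x)+M\sum_{\lambda_i^*>0}g_i(x)^2\ge f(x^*)+\gamma\|x-x^*\|^2.$$

For the indices in this sum, $Mg_i^2\le2M\bar c_i^2+\lambda_i^*z_i$ when $z_i\ge0$ is small. Also $\|z-z^*\|\le\|\bar c\|+C\|x-x^*\|$. For $p=0$ it follows that

$$\begin{aligned}\psi_d&=L(x)+\lambda^{*\mathrm t}z+(\bar\lambda-\lambda^*)^{\mathrm t}\bar c+\tfrac1d\bar c^{\,\mathrm t}\bar A^{-1}\bar c\\ &\ge f(x^*)+\gamma\|x-x^*\|^2-C\|\bar c\|(\|x-x^*\|+\|\bar c\|)+\tfrac1d\bar c^{\,\mathrm t}\bar A^{-1}\bar c.\end{aligned}$$

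This proves E1 for small $d$.

For E2, let $\delta$ minimize $\nabla f_p^{\mathrm t}\delta+\frac12\|\delta\|^2$ subject to $\nabla g^{\mathrm t}\delta+g\le0$, with multiplier $\mu\ge0$. By Robinson's result, $\delta$ exists near the base point and tends to zero there. Put $q=-(\nabla g^{\mathrm t}\delta+\bar c)$ and $w=\bar A^{-1}\bar c$. The direction $(\delta,q)$ is feasible because $z+q\ge0$, and the derivative of $\bar c$ along it is $-\bar c$. The optimality conditions for $\delta$ give

$$\nabla f_p^{\mathrm t}\delta-\bar\lambda^{\mathrm t}\bar c=-\|\delta\|^2-\delta^{\mathrm t}\nabla g\,w-\sum_i\mu_iz_i(1-w_i).$$

Near the base point $w_i\le1$. The derivatives of $\bar\lambda$ and $\bar A^{-1}$ along $(\delta,q)$ are $O(\|\delta\|+\|\bar c\|)$. On a small enough neighborhood, therefore,

$$\nabla\psi_d^{\mathrm t}(\delta,q)\le-\|\delta\|^2+C\|\bar c\|(\|\delta\|+\|\bar c\|)-\tfrac1d\bar c^{\,\mathrm t}\bar A^{-1}\bar c.$$

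For small $d$, stationarity forces $\delta=0$. Then $x$ is a KKT point, so $x=x(p)$. ∎

Only the degenerate bounds matter locally. A bound with $y^*_j>0$ can be dropped. A bounded variable with $\partial\Phi/\partial y_j>0$ at $(y^*,0)$ can be fixed at zero. Neither change affects E1 or the nearby stationary points. After a translation we may therefore assume, in local arguments, that

$$y^*=0,\qquad\nabla_y\Phi(0,0)=0,\tag{5}$$

and that $k$ is the number of degenerate bounds.

Let $\Pi$ be the projection onto $\Omega$. The *normal map* (Robinson 1992) of a map $F$ with values in $\mathcal R^N$ is

$$\mathcal N(u,p)=F(\Pi u,p)+u-\Pi u.$$

For $F=\nabla_y\Phi$, its zeros correspond to the stationary points through $y=\Pi u$ and $u=y-F(y,p)$. The next result adapts the classical theorem that a gradient has degree one at an isolated critical point that is a local minimizer; see (Amann 1982).

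**Proposition 2:** Let $\mathcal N$ be the normal map of the gradient of a function $\phi(y)$.

(a) Suppose $\phi$ is analytic near $0$, $\nabla\phi(0)=0$, and $0$ is a strict local minimizer on $\Omega$. Then $0$ is an isolated zero of $\mathcal N$ of degree one.

(b) Suppose $\phi$ is rational, its denominator has no zero on $\Omega$, and $\phi(y)\to\infty$ as $\|y\|\to\infty$ in $\Omega$. Then the zeros of $\mathcal N$ form a bounded set, and $\mathcal N$ has degree one on all large balls.

**Proof:** A stationary point is a critical point of the restriction of $\phi$ to a coordinate subspace. An analytic function has finitely many critical values on a compact set, and a rational function has finitely many altogether. In case (a), all stationary points near $0$ therefore have the value $\phi(0)$, and so equal $0$. In case (b), the stationary points form a bounded set.

To compute the degree, we choose a closed ball $B$ about the origin and compact sets $S_0\subset S\subset\Omega$ with $\Pi B\subset S$.

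In case (a), choose $\rho$ so that $0$ is the only stationary point and the only minimizer in $\Omega\cap\{\|y\|\le\rho\}$. Let $S$ be the part of this set where $\phi\le\phi(0)+\epsilon$, with $\epsilon>0$ so small that $S$ misses the sphere $\|y\|=\rho$. Take $B$ small, and then define $S_0$ like $S$ with a much smaller $\epsilon$. In case (b), let $S_0$ be a sublevel set at a level above all stationary values. Take $B$ large, and then let $S$ be a large sublevel set.

In both cases we can arrange that $y-\alpha\nabla\phi(y)$ is interior to $B$ for $y\in S_0$ and $0\le\alpha\le1$. The normal maps of $\alpha\nabla\phi$, $0<\alpha\le1$, then have no zeros on $\partial B$, so they all have the same degree.

Fix a small $\alpha$ and let $Ty=\Pi(y-\alpha\nabla\phi(y))$. We have $\nabla\phi(y)^{\mathrm t}(Ty-y)\le-\|Ty-y\|^2/\alpha$. Hence, for $y\in S$, every point $y'$ of the segment from $y$ to $Ty$ satisfies

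$$\phi(y')\le\phi(y)-\|y'-y\|^2\tag{6}$$

and lies in $S$. On $S\setminus S_0$ the map $T$ lowers $\phi$ by at least a fixed positive amount, so $T^jS\subset S_0$ for some $j$.

For $u\in B$, let $y_\tau$, $0\le\tau\le j$, be the polygonal path through $\Pi u,T\Pi u,\dots,T^j\Pi u$, and set

$$h_\tau(u)=u-y_\tau+\alpha\nabla\phi(y_\tau).$$

The map $h_0$ is the normal map of $\alpha\nabla\phi$. If $h_\tau(u)=0$, then $y_0=Ty_\tau$. Since $\phi(y_\tau)\le\phi(y_0)$, (6) gives $y_\tau=y_0$, and so $h_0(u)=0$. Thus no $h_\tau$ vanishes on $\partial B$. Finally, $u-h_j(u)$ is interior to $B$, so $h_j$ has the degree of the identity. ∎

## 3. A lower bound for the number of sign constraints

The idea of the proof is as follows. A generic small perturbation of the stationarity conditions has an odd number of solutions. We expand these solutions in fractional powers of the parameters and change the signs of some of the powers. Each bound imposes one linear condition, modulo 2, on the permitted sign changes, so a nontrivial change is available when $k<r$. If such changes never altered $p$, the solutions would come in pairs. Some change must therefore carry a solution for $p>0$ into another orthant of parameters, where it is spurious.

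To make this precise we use the field $\mathcal H$ of formal series $a=\sum a_\gamma t^\gamma$ with real coefficients, real exponents and well-ordered support. The least exponent is denoted by $\operatorname{ord}a$, with $\operatorname{ord}0=\infty$. The sign of $a$ is that of its leading coefficient, so $t$ is a positive infinitesimal. The order of a vector is the least order of its components, which is also the order of its norm. For an additive group $\Gamma\subset\mathcal R$, let $\mathcal H_\Gamma$ be the subfield of series supported in $\Gamma$.

We need two standard facts.

1. The fields $\mathcal H$ and $\mathcal K_\Gamma=\bigcup_{D=1}^\infty\mathcal H_{\Gamma/D}$ are real closed. Indeed, each is henselian with residue field $\mathcal R$ and divisible value group (Engler and Prestel 2005, Chapter 4).

2. By the Tarski–Seidenberg principle, a first order statement about polynomial equations and inequalities that holds in a real closed field holds in every real closed extension. In particular, the isolated points of a semialgebraic subset of $\mathcal H^N$ defined over $\mathcal K_\Gamma$ have their coordinates in $\mathcal K_\Gamma$ (Bochnak, Coste and Roy 1998, Chapter 5).

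Let $F(y,p,d)$ and $X(y,p,d)$ be vectors of real rational functions. The scalar $d$ will be needed only in Section 4.3. Consider the equation

$$\mathcal N(u,p,d)=v,\tag{7}$$

where it is understood that the denominators of $F$ and $X$ are nonzero at $(\Pi u,p,d)$.

Call a real triple $(p,d,v)$ *exceptional* if (7) has a solution at which one of $u_1,\dots,u_k$ vanishes or the Jacobian with respect to $u$ is singular. The exceptional triples form a semialgebraic set, which has measure zero by the theorems of Sard and Fubini. It therefore lies in the zero set of a nonzero real polynomial $Q$.

When $Q(p,d,v)\ne0$, the solutions of (7) are isolated, so their number is bounded independently of $(p,d,v)$. The number in a ball with no solution on its boundary is congruent to the degree modulo 2. Because of the uniform bound, the assertion that this number is odd is a first order statement.

Now choose positive numbers $\omega_1,\dots,\omega_r,\beta_0,\dots,\beta_N$ that are linearly independent over the rationals. They can be picked successively from any prescribed open intervals of positive numbers. For a sign pattern $s\in\{\pm1\}^r$, put

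$$p^s=(s_1t^{\omega_1},\dots,s_rt^{\omega_r}),\qquad d=t^{\beta_0},\qquad v=(t^{\beta_1},\dots,t^{\beta_N}).$$

Distinct monomials in these quantities have distinct orders, so $Q(p^s,d,v)\ne0$. Given a real number $\kappa$, define

$$U_s=\{u\in\mathcal H^N:\ \operatorname{ord}u>\kappa,\ \ \mathcal N(u,p^s,d)=v\}.$$

The sign patterns form a group under componentwise multiplication, with identity $\mathbf 1=(1,\dots,1)$.

**Proposition 3:** Suppose that $U_s$ is finite and has an odd number of elements. Then there are a point $u\in U_s$ and a subgroup $\Sigma\subset\{\pm1\}^r$ of index at most $2^k$ with the following property. For each $\sigma\in\Sigma$, some $u'\in U_{\sigma s}$ satisfies

$$\operatorname{ord}X_i(\Pi u',p^{\sigma s},d)=\operatorname{ord}X_i(\Pi u,p^s,d)\quad\text{for all }i.\tag{8}$$

**Proof:** Let $\Gamma$ be the group generated by the $\omega_i$ and the $\beta_j$. The condition $\operatorname{ord}u>\kappa$ is open, so each $u\in U_s$ is an isolated solution of (7). Its components therefore lie in $\mathcal H_{\Gamma/D}$ for some $D$.

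Let $\Lambda(u)$ be the group generated by $\Gamma$ and the supports of these components. It lies between $\Gamma$ and $\Gamma/D$, so it is free of rank $r+N+1$. Each of the $2^{r+N+1}$ homomorphisms $\chi:\Lambda(u)\to\{\pm1\}$ defines a field automorphism of $\mathcal H_{\Lambda(u)}$,

$$\sum a_\gamma t^\gamma\longmapsto\sum\chi(\gamma)a_\gamma t^\gamma,$$

which fixes the real numbers and preserves supports.

Let $H(u)$ be the group of those $\chi$ for which

$$\chi(\beta_j)=1\quad(0\le j\le N),\qquad \chi(\operatorname{ord}u_j)=1\quad(1\le j\le k,\ u_j\ne0).$$

There are at most $N+1+k$ conditions, so $|H(u)|\ge2^{r-k}$.

An element $\chi\in H(u)$ fixes $d$ and $v$. It preserves the signs of $u_1,\dots,u_k$, so $\Pi\chi u=\chi\Pi u$. It sends $p^s$ to $p^{\sigma s}$, where

$$\sigma=\sigma(\chi)=(\chi(\omega_1),\dots,\chi(\omega_r)).$$

Applying $\chi$ to (7) and to $X$ shows that $u'=\chi u$ belongs to $U_{\sigma s}$ and satisfies (8).

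It remains to find a $u$ for which the homomorphism $\chi\mapsto\sigma(\chi)$ is injective on $H(u)$. Let $H_0(u)$ be its kernel. The groups $\Lambda(u)$, $H(u)$ and $H_0(u)$ depend only on the supports of the components of $u$, and these are unchanged by $\chi$. The orbits $H_0(u)u$ therefore partition $U_s$.

If $\chi\in H_0(u)$ fixes $u$, then $\chi$ is trivial on $\Gamma$ and on the supports, and hence on $\Lambda(u)$. The orbit of $u$ thus has exactly $|H_0(u)|$ elements, a power of two. Since $|U_s|$ is odd, some $H_0(u)$ is trivial. For that $u$, take $\Sigma=\sigma(H(u))$. ∎

The next proposition allows us to replace smooth maps by polynomials. We say that a map is of class $C^{K-1,1}$ if its derivatives of order $K-1$ exist and are Lipschitz.

**Proposition 4:** Let $F(y,p)$ and $X(y,p)$ be of class $C^{K-1,1}$ near the origin. Suppose that $u=0$ is an isolated zero of $\mathcal N(\cdot,0)$ of odd degree, and that near it

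$$\|u\|^a\le C\|\mathcal N(u,0)\|\tag{9}$$

for a rational $a$ with $1\le a<K$. Let $\tilde F$ and $\tilde X$ be the Taylor polynomials of degree $K-1$, and let $\tilde{\mathcal N}$ be the normal map of $\tilde F$. Then, near the origin,

$$\|\mathcal N-\tilde{\mathcal N}\|+\|X-\tilde X\|\le C\big(\|\tilde{\mathcal N}\|+\|p\|^{K/a}\big),\tag{10}$$

where $X$ and $\tilde X$ are evaluated at $(\Pi u,p)$. Moreover, each set $U_s$ formed with $\tilde F$, $\tilde X$ and $\kappa=0$ has an odd number of elements.

**Proof:** The left side of (10) is at most $C(\|u\|+\|p\|)^K$. For $p=0$ and $u$ in a small ball $B$, this is at most $\frac12\|\mathcal N(u,0)\|$ by (9). Hence $\tilde{\mathcal N}(\cdot,0)$ has odd degree on $B$ and also satisfies (9). Since $\tilde{\mathcal N}$ is Lipschitz in $p$,

$$\|u\|^a\le C\big(\|\tilde{\mathcal N}(u,p)\|+\|p\|\big)\tag{11}$$

for $u\in B$ and small $p$. Substituting this in the Taylor estimate gives (10).

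For all small real $(p,v)$ with $Q\neq0$, the equation $\tilde{\mathcal N}(u,p)=v$ has an odd number of solutions in $B$. This statement and (11) transfer to $\mathcal H$ and apply at $(p^s,v)$. By (11), the solutions in $B$ are exactly the solutions of positive order. ∎

We can now prove the lower bound. The map $F$ need not be a gradient.

**Theorem 1:** Let $x(p)$ satisfy (3), and let $F$ and $X$ be of class $C^{K-1,1}$ near the origin. Suppose that $u=0$ is an isolated zero of $\mathcal N(\cdot,0)$ of odd degree, and that near the origin

$$\|u\|^a\le C\|\mathcal N(u,0)\|,\qquad\|X(\Pi u,p)-x(p)\|^b\le C\|\mathcal N(u,p)\|,\tag{12}$$

where $a,b\ge1$ and $ab<K$. Then $k\ge r$.

**Proof:** We may assume that $x^*=0$ and, after increasing them slightly, that $a$ and $b$ are rational. Put

$$\theta=\frac K{ab}>1,\qquad \mathcal E=\|\tilde{\mathcal N}(u,p)\|^{1/b}+\|p\|^\theta.$$

By (10) and (12), $\|\tilde X-x(p)\|\le C\mathcal E$. Together with (3), this gives, near the origin,

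$$\|\tilde X\|\le C\mathcal E\ \text{ if }p\ge0,\qquad -p_i\le C(\|\tilde X\|+\mathcal E)\ \text{ for all }i.\tag{13}$$

These inequalities are semialgebraic, so they hold over $\mathcal H$.

Choose $\omega_i\in(1,\theta)$ and $\beta_j>b\theta$. Then $\operatorname{ord}\mathcal E>\theta$ on every $U_s$, and the first part of (13) gives $\operatorname{ord}\tilde X>\theta$ on $U_{\mathbf 1}$. If $s\ne\mathbf 1$, then $-p_i^s=t^{\omega_i}$ for some $i$, and the second part gives $\operatorname{ord}\tilde X\le\omega_i<\theta$ on $U_s$.

By Proposition 4, we may apply Proposition 3 to $U_{\mathbf 1}$. In view of (8), the subgroup $\Sigma$ contains only $\mathbf 1$. Its index is therefore $2^r$, and so $2^r\le2^k$. ∎

For analytic maps the error bounds hold automatically. We use Łojasiewicz's inequality in the following form (Bierstone and Milman 1988, Theorem 6.4). If two real functions $\varphi_1,\varphi_2$ on the same set have compact subanalytic graphs, and $\varphi_1$ vanishes wherever $\varphi_2$ does, then $|\varphi_1|^b\le C|\varphi_2|$ for some positive integer $b$.

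**Theorem 2:** Let $f$ and $g$ be analytic, and let A1 and A2 hold with $r$ degenerate indices.

(a) Every analytic merit problem that is exact at a point has at least $r$ degenerate bounds there. This number is attained by (2).

(b) More generally, let $F$ and $X$ be analytic near the origin. Suppose that $u=0$ is an isolated zero of $\mathcal N(\cdot,0)$ of odd degree, and that $X(\Pi u,p)=x(p)$ at all zeros of $\mathcal N$ near the origin. Then $k\ge r$.

**Proof:** Over a small closed ball, the graph of $x(p)$ is the projection of a compact semianalytic set of KKT triples $(p,x,\lambda)$. It is therefore subanalytic. Under the hypotheses of (b), Łojasiewicz's inequality gives both bounds in (12), and Theorem 1 applies with any $K>ab$.

For (a), make the reduction (5) and take $F=\nabla_y\Phi$. Proposition 2(a) and E2 give the hypotheses of (b). Attainment is Proposition 1. ∎

Two examples with $r=1$, $x(p)=\min\{p,0\}$ and no bounds show the role of the hypotheses. The polynomials

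$$\Phi=\tfrac15y^5-p^2y,\qquad X=\tfrac12(p-y^2)$$

satisfy E2, and $\Phi$ has a local minimizer for every $p\ne0$. At $p=0$ it has an inflection point. Thus E1 cannot be omitted.

Next consider

$$\Phi=\int_0^y\varphi(\tau)\,d\tau-py,\qquad X=\min\{\varphi(y),0\}.$$

With $\varphi(y)=\operatorname{sign}(y)e^{-1/|y|}$, this merit problem is exact and of class $C^\infty$, so smoothness alone is not enough. With $\varphi(y)=y^K$ and $K$ odd, it is of class $C^{K-1,1}$ and satisfies (12) with $a=K$ and $b=1$. The condition $ab<K$ in Theorem 1 therefore cannot be weakened to $ab\le K$.

Theorem 2 does not assert that the spurious points are local minimizers. For squared slack variables they are typically saddle points, which second order methods can leave (Ding and Wright 2023).

## 4. Extensions of the lower bound

### 4.1. Maxima and roots

Suppose that $F$ and $X$ are analytic functions of $y$, $p$ and intermediate quantities

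$$w_j=\big(\max\{0,h_j(y,w_1,\dots,w_{j-1},p)\}\big)^{1/n_j},\qquad j=1,\dots,\ell,$$

where the $h_j$ are analytic and the $n_j$ are positive integers. This covers absolute values, maxima and minima of two numbers, and square roots, nested in any way. Each such operation can replace at most one bound.

**Corollary:** For such $F$ and $X$, the remaining hypotheses of Theorem 2(b) imply $k+\ell\ge r$.

**Proof:** We may assume that each $h_j$ vanishes at the base point, since otherwise the $j$th operation is analytic there. Treat $w_j$ as a new bounded variable, and append $w_j^{n_j}-h_j$ to $F$. The enlarged map is analytic and has $k+\ell$ bounds. Writing $w_j=\max\{0,\xi_j\}$, we find that the new components of its normal map are

$$\zeta_j=\max\{0,\xi_j\}^{n_j}+\min\{0,\xi_j\}-h_j.$$

When these vanish, the $w_j$ have their prescribed values. So every zero of the enlarged normal map near the origin gives $X=x(p)$.

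Each $\zeta_j$ is an increasing homeomorphism of $\xi_j$ and does not involve later components of $\xi$. For $p=0$, the map $(\xi,u)\mapsto(\zeta,u)$ is therefore a local homeomorphism. In the new coordinates the enlarged normal map has the form $(\zeta,E(\zeta,u))$, with $E(0,u)=\mathcal N(u,0)$. The homotopy $(\zeta,E(\tau\zeta,u))$, $0\le\tau\le1$, vanishes only at the origin. The degree is thus unchanged up to sign, and Theorem 2(b) applies. ∎

In particular, when $m\le n$, a square system of this kind that reformulates the KKT conditions with odd degree at all solutions satisfying A1 and A2 needs at least $m$ nonanalytic operations. This is the number of square roots in Fischer's system.

### 4.2. Merit functions with too few bounds

When $k<r$, one can ask for how many active sets a merit function still avoids spurious points. We study this for the model problem

$$\begin{array}{ll}\min\limits_{x\in\mathcal R^r} & \frac12\|x\|^2-p^{\mathrm t}x\\ \text{subject to:} & x\le0,\end{array}\tag{14}$$

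whose solution has components $x_i(p)=\min\{p_i,0\}$. Its $2^r$ active sets correspond to the sign patterns of $p$. Call a pattern $s$ *clean* if E2 holds when $p$ is restricted to the open orthant $s_ip_i>0$, $i=1,\dots,r$.

**Theorem 3:** An analytic merit problem for (14) that satisfies E1 and has $k$ degenerate bounds has at most

$$\sum_{j=0}^k\binom rj\tag{15}$$

clean patterns. Conversely, if $r=r_1+\dots+r_k$ with positive integers $r_j$, there is a polynomial merit problem with $k$ bounds that satisfies E1 and has at least $\prod_j(r_j+1)$ clean patterns.

**Proof:** Make the reduction (5), and put $P=|p_1\cdots p_r|$. Proposition 2(a) and Łojasiewicz's inequality give (9). On the closed orthant of a clean pattern, $P\|X-x(p)\|$ vanishes at the zeros of $\mathcal N$ near the origin. Hence there is a $b$ such that, on all these orthants,

$$\big(P\|X-x(p)\|\big)^b\le C\|\mathcal N\|.$$

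Choose $K$ so that $\theta=K/(ab)\ge2r+2$. As in Theorem 1, we obtain $P\|\tilde X-x(p)\|\le C\mathcal E$ on the same orthants, and this inequality is semialgebraic.

Take $\omega_i\in(1,2)$ and $\beta_j>b\theta$. Since $\operatorname{ord}P<2r$, we have $\operatorname{ord}(\tilde X-x(p^s))>2$ on $U_s$ whenever $s$ is clean. On such a set, $\operatorname{ord}\tilde X_i>2$ if $s_i=1$, while $\operatorname{ord}\tilde X_i=\omega_i<2$ if $s_i=-1$. The orders of the components of $\tilde X$ therefore determine $s$.

By Propositions 3 and 4, each clean pattern lies in a coset, of a subgroup of index at most $2^k$, that contains no other clean pattern. We finish with the usual dimension argument of extremal set theory. Identify $\{\pm1\}^r$ with a vector space over the field of two elements. The indicator of such a coset is a product of at most $k$ affine functions. The indicators chosen for the different clean patterns are linearly independent, as evaluation at those patterns shows. The polynomial functions of degree at most $k$ form a space of dimension (15), which proves the upper bound.

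For the converse, first let $k=1$. With a scalar $z\ge0$, set

$$\Phi_0(z,p)=\int_0^z\prod_{i=1}^r(\tau+p_i)\,d\tau.$$

Consider the $r+1$ open orthants in which at most one $p_i$ is negative. The only stationary point of $\Phi_0$ is $z=0$ if $p>0$, and $z=-p_j$ if $p_j<0$. For $r=1$, take $\Phi=\Phi_0$ and $X=-z$. For $r\ge2$, introduce free variables $\xi\in\mathcal R^r$ and put

$$A_i=(z+p_i)^{2r-2},\qquad B_i=\prod_{l\ne i}(z+p_l)^2,$$

$$E_i=\xi_i^{2r-1}+(A_i+B_i-z^{2r-2})\,\xi_i-B_iz,$$

$$\Phi=\Phi_0+\sum_iE_i^2,\qquad X=-\xi.$$

For $p=0$, $\Phi$ is positive on $\Omega$ except at the origin, so E1 holds.

In the orthants under consideration, $A_i>z^{2r-2}$ if $p_i>0$, and $B_i>z^{2r-2}$ if $p_i<0$. Thus $\partial E_i/\partial\xi_i>0$. At a stationary point, each $\xi_i$ must therefore be the unique root of $E_i$, and $z$ must then be stationary for $\Phi_0$.

If $p_i>0$, this value of $z$ gives $B_iz=0$, so $\xi_i=0$. If $p_i<0$, it gives $A_i=0$, so $\xi_i=z=-p_i$. Hence $X=x(p)$, and all $r+1$ patterns are clean.

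For general $k$, divide the variables of (14) into blocks of sizes $r_j$ and add the merit functions of the blocks. ∎

For $k=0$ the theorem allows only one clean pattern out of $2^r$. The substitution $x_i=-y_i^2$ achieves this, so by this measure no unconstrained analytic merit function satisfying E1 improves on squared variables. The bound (15) is also attained for $k=1$ and $k=r$. For $1<k<r$, the largest number of clean patterns lies between $(r/k)^k$ and $(er/k)^k$. We have not determined its exact value.

### 4.3. More constraints than variables

Under A1 we have $r\le n$, so Theorem 2 never requires more than $n$ bounds. A rational formula that is coercive and globally exact can require many more. Consider

$$\begin{array}{ll}\min\limits_{x\in\mathcal R} & \frac12x^2\\ \text{subject to:} & x\le p_i,\quad i=1,\dots,m,\end{array}\tag{16}$$

whose solution is $x(p)=\min\{0,p_1,\dots,p_m\}$. For almost every $p$, at most one constraint is active at the solution and strict complementarity holds.

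**Theorem 4:** Let $\Phi(y,p,d)$ and $X(y,p,d)$ be rational functions. Suppose that for almost every $p$ near the origin of $\mathcal R^m$ there is a $\bar d(p)>0$ such that, for $0<d<\bar d(p)$:

(i) the denominators of $\Phi$ and $X$ have no zeros on $\Omega$;

(ii) $\Phi\to\infty$ as $\|y\|\to\infty$ in $\Omega$;

(iii) at every stationary point, $X$ equals the solution of (16).

Then $k\ge m$, and this number is attained.

**Proof:** We use the notation of Section 3 with $r=m$ and $F=\nabla_y\Phi$. The set of $p$ near the origin for which the hypothesis fails is semialgebraic and has measure zero. It therefore lies in the zero set of a nonzero polynomial.

Choose $\omega_i\in(1,2)$. This polynomial does not vanish at any $p^s$, so the hypothesis holds over $\mathcal H$ at all these points. Choose $\beta_0$ so large that $d=t^{\beta_0}$ is below all $2^m$ thresholds.

For real $(p,d)$ satisfying (i)–(iii), Proposition 2(b) and compactness give the following statement. There is an $R_0>0$ such that, for every $R>R_0$ and every $\epsilon>0$, all sufficiently small $v$ have two properties:

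- Every solution of (7) with $\|u\|\le R$ satisfies $\|u\|<R_0$ and $|X-x(p)|<\epsilon$.
- If $Q(p,d,v)\ne0$, the number of these solutions is odd.

This is a first order statement, so it holds over $\mathcal H$ at each $(p^s,d)$. Choose $\kappa$ below the orders of all the resulting numbers $R_0$. Take $R=t^\kappa$ and $\epsilon=t^2$, and then take $\beta_1,\dots,\beta_N$ sufficiently large.

The solutions with $\|u\|\le R$ are now exactly the elements of $U_s$. Thus $|U_s|$ is odd, and $\operatorname{ord}(X-x(p^s))\ge2$ on $U_s$. It follows that $\operatorname{ord}X\ge2$ on $U_{\mathbf 1}$, whereas $\operatorname{ord}X<2$ on every other $U_s$. Proposition 3, applied to $U_{\mathbf 1}$, gives a subgroup $\Sigma$ that must be trivial. Hence $k\ge m$.

The number $m$ is attained by the dual of (16), namely

$$\Phi=\tfrac12\Big(\sum_iy_i\Big)^2+p^{\mathrm t}y,\qquad y\in\mathcal R^m_+,\qquad X=-\sum_iy_i.\qquad∎$$

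Theorem 4 does not require the minimizers to be isolated. Its hypotheses are global, however, and (2) does not satisfy them on (16) for $m>1$, because $\bar A$ is singular at $z=0$. We do not know whether, for $m>n$, a single formula with only $n$ bounds can be exact in the local sense of Section 2 at every solution satisfying A1 and A2.
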